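# Deterministic evaluation of subadditive stochastic valuation functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of deterministically approximating the expected value of a monotone subadditive function of $k$ independent item values. The item distributions and the valuations of single items are known, and other function values come from an oracle. For weakly homogeneous functions of fixed positive degree, the sketch of Vojnović and Wang attains a constant factor with $\exp(O(k\log k))$ oracle calls. We determine the optimal number of calls up to a constant factor in the exponent. For approximation factors $2\le\alpha\le c\sqrt k$, with $c$ an absolute constant, it is $\exp(\Theta(k\log\alpha/\alpha^2))$. The upper bound needs no homogeneity, and the lower bound holds for monotone norms of Bernoulli values. One call gives a factor $O(\sqrt k)$, and no polynomial number of calls improves this order. Factor 2 is a threshold: for fixed $\alpha\in(1,2)$ and homogeneity degree $d$, the optimal number of calls is $\exp(\Theta(k\min\{1/d,\log k\}))$. We also bound the cost of selecting an approximately best set of $k$ out of $n$ items. For fixed $\gamma>0$ and $n^{1/2+\gamma}\le k\le n/2$, the optimal deterministic ratio with polynomially many calls is $\Theta(\sqrt n)$. The lower bounds do not cover submodular functions.

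## 1 Introduction

The value of a team, an assortment or a list of recommendations often depends on individual outcomes that are uncertain when the set is chosen. A standard model assigns to a set $S\subseteq\Omega=\{1,\dots,n\}$ the value

$$u(S)=\mathbb E[f(X_S)].\tag{1}$$

Here $X_1,\dots,X_n$ are independent non-negative item values, $f$ is a monotone function, and $X_S$ is obtained by setting the coordinates outside $S$ to zero.

Sampling gives estimates of (1) that are correct with high probability. Vojnović and Wang (2022) ask instead for a guarantee that always holds. They treat subadditive or submodular functions that are weakly homogeneous with degree $d>0$ and tolerance $\eta$. Under a condition on atoms, they replace each item distribution by one with $s=O(d^{-1}k\log k)$ support points, and obtain an approximation factor close to $4\eta$ for all sets of size at most $k$.

Answering one value query with this sketch takes up to $s^k$ evaluations of $f$. For fixed $d$, this is polynomial in $n$ when $k=O(\log n/\log\log n)$. It is natural to ask whether the cost is caused by the particular sketch or by the demand for certainty, and how much can be saved by accepting a larger factor.

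We answer these questions for subadditive functions. Any computation on individual items is free in our model, and we count the remaining evaluations of $f$, which we refer to as *calls*. Our lower bounds apply to every deterministic method, whether or not it discretizes distributions.

### 1.1 Summary of contributions

Table 1 gives the optimal cost of evaluating a set of $k$ items. Degree $d=0$ means that no homogeneity is assumed.

**Table 1:** Optimal deterministic cost for monotone subadditive functions of degree $d\in[0,1]$. The constants in the first row depend on $\alpha$. The others are absolute.

| Approximation factor | Number of calls |
|---|---|
| fixed $\alpha\in(1,2)$, large $k$ | $\exp(\Theta(k\min\{1/d,\log k\}))$ |
| $2\le\alpha\le c\sqrt k$ | $\exp(\Theta(k\log\alpha/\alpha^2))$ |
| $\alpha\ge12\sqrt k$ | at most one |

The guarantee of Vojnović and Wang can thus be improved in both accuracy and cost. Factor 2 is attainable with $2^{O(k)}$ calls, with no condition on homogeneity or atoms. For fixed $d>0$, so is every fixed factor above 1. The improvement stops there: any constant factor requires $2^{\Omega(k)}$ calls, even when $d=\eta=1$. Constant-factor queries therefore have cost polynomial in $n$ exactly when $k=O(\log n)$.

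The degree affects the order of the exponent only below factor 2. Without homogeneity, factor 2 costs $2^{\Theta(k)}$ calls, while every fixed smaller factor costs $k^{\Theta(k)}$.

For best set selection, fix $\gamma\in(0,1)$ and suppose that $2\le n/k\le\alpha^{1-\gamma}$ and $\alpha\le c_\gamma\sqrt n$. We show that ratio $\alpha$ costs $\exp(\Theta_\gamma(n\log\alpha/\alpha^2))$ calls. The exponent depends on the size of the ground set and not on $k$. For example, choosing half of the items with polynomially many calls forces a ratio of order $\sqrt n$. Sampling achieves a constant ratio on the same instances.

### 1.2 Related work

Goemans et al. (2009) introduced the problem of approximating a submodular function everywhere. For subadditive functions, Badanidiyuru et al. (2012) showed that deterministic algorithms with polynomially many value queries cannot achieve a factor $n^{1-\epsilon}$. Our task is to approximate one expectation. Summaries of item distributions for (1) were studied by Mehta et al. (2020) and Sekar et al. (2021) for particular submodular valuations. Our algorithms follow Vojnović and Wang (2022) in rounding items separately and treating rare large values through single-item expectations.

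The closest algorithmic results concern Gaussian inputs. Improving on Dadush and Vempala (2012), Meka (2015) approximated the Gaussian expectation of every seminorm within $1+\epsilon$ using $(1/\epsilon)^{O(k)}$ fixed points, and gave a corresponding lower bound for fixed point sets. Like these constructions, ours discards improbable grid points. It requires monotonicity, but allows arbitrary product distributions and non-convex functions. We also use a refinement of the sampling inequality for subadditive functions of Feige (2009).

Our lower bounds build on three known adversary arguments. Elekes (1986) and Bárány and Füredi (1987) answer queries according to a fixed norm and then exhibit very different convex bodies consistent with the answers. We use this idea with a different reference norm and sparse inputs. Sparsity matters here, since one call approximates a monotone norm of half-normal values within $O(\sqrt{\log k})$.

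Mirrokni et al. (2008) and Singer (2010) hide a valuable set inside a fractionally subadditive function, obtaining hardness $n^{1/2-\epsilon}$ with non-random item values. For such values, ratio $\lceil n/k\rceil$ is trivial under a cardinality constraint, so our selection bound lies in a range that those instances cannot reach.

Hinrichs et al. (2011) proved an exponential lower bound for deterministic integration of bounded monotone functions. Our bound below factor 2 uses the same kind of extremal monotone extension, with a superexponential volume estimate and a smoothing that enforces weak homogeneity.

Submodular functions can behave very differently. Adamczyk et al. (2026) showed that, for fixed $\epsilon$, polynomially many fixed points approximate the expectation of every non-negative submodular set function under the uniform distribution within $1-\epsilon$.

### 1.3 Organization of the paper

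Section 2 defines the model and states three preliminary lemmas. Section 3 gives the algorithms, and Section 4 the lower bounds. Section 5 combines them, and Section 6 concludes. All proofs are in the Appendix.

## 2 Problem formulation

Throughout, $f:\mathbb R_+^n\to\mathbb R_+$ is measurable, monotone and subadditive, with $f(0)=0$. We write $\phi_i(t)=f(te_i)$ and assume that $\mathbb E[\phi_i(X_i)]<\infty$. Monotonicity and subadditivity give

$$f(x\vee y)\le f(x)+f(y),\qquad \max_i\phi_i(x_i)\le f(x)\le\sum_i\phi_i(x_i),\tag{2}$$

where $\vee$ is the coordinate-wise maximum. Logarithms are natural.

An algorithm is given the item distributions and the functions $\phi_i$. It may compute one-dimensional probabilities, quantiles and expectations for free. For finitely supported distributions, our algorithms use a number of values of $\phi_i$ that is linear in the support size. A call returns $f(x)$ at any chosen point $x\in\mathbb R_+^n$, and calls may be adaptive. Points on the coordinate axes are not counted.

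We consider two problems.

- *Evaluation* within factor $\alpha$: with $n=k$ and $u=u(\Omega)$, output $v$ such that $v\le u\le\alpha v$.
- *Best set selection* with ratio $\alpha$: output $S$ with $|S|\le k$ such that $u(O)\le\alpha u(S)$ whenever $|O|\le k$.

**Function classes and their properties.** For $d\in[0,1]$, let $\mathcal C_d$ consist of the functions above that satisfy

$$f(tx)\le t^df(x)\quad\text{for all }x\text{ and }t\in(0,1].$$

These classes shrink as $d$ increases, and $\mathcal C_0$ imposes no extra condition. Subadditivity implies $f(tx)\ge f(x)/\lceil1/t\rceil\ge tf(x)/2$. Hence the members of $\mathcal C_d$ are weakly homogeneous with degree $d$ and tolerance 2 in the sense of Vojnović and Wang (2022).

By a *monotone norm* we mean a finite-valued supremum of linear forms with non-negative coefficients. It has degree 1 and tolerance 1, and belongs to every $\mathcal C_d$.

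Let $N_d(k,\alpha)$ be the least worst-case number of calls for deterministic evaluation, over all $f\in\mathcal C_d$ and all item distributions. Define $M_d(n,k,\alpha)$ in the same way for best set selection.

We represent item values by their upper quantile functions

$$q_i(t)=\inf\{x\ge0:\mathbb P(X_i>x)\le t\},\qquad 0<t\le1.$$

Each $q_i$ is non-increasing and $q_i(1)=0$. We may assume that $X_i=q_i(U_i)$, where the $U_i$ are independent and uniform on $(0,1]$. Write $q(t)=(q_i(t))_i$.

The first lemma bounds the loss from deleting coordinates at random.

**Lemma 2.1.** *Let $z\in\mathbb R_+^k$, and let $R$ contain each index independently with probability $\theta\in[1/2,1]$. Then*

$$\mathbb E[f(z_R)]\ge\max\Big\{\theta^k,\ \frac{1+(2\theta-1)^k}{2}\Big\}f(z).$$

The second says that $f$ may be replaced by an additive function on any sufficiently rare event, however heavy the tails are. Define

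$$D(x)=\sum_i\phi_i(x_i)-f(x)\ge0.$$

**Lemma 2.2.** *Let $Y_1,\dots,Y_k$ be independent and non-negative, with $\mu=\mathbb E[f(Y)]<\infty$. For every event $E$,*

$$\mathbb E[D(Y)\mathbf 1_E]\le2k^2\mu\sqrt{\mathbb P(E)}.$$

The third turns one call into a lower bound on $u(S)$.

**Lemma 2.3.** *For every set $S$ and integer $m\ge1$, we have $f(q(1/m)_S)\le m\,u(S)$.*

## 3 Algorithms and approximation guarantees

Both algorithms in this section are non-adaptive. Their evaluation points do not depend on $f$.

### 3.1 Factors two and below

Algorithm 1 assigns each item a geometrically distributed level and rounds its value down. It enumerates only the outcomes whose total level is moderate. On the remaining outcomes it substitutes $\sum_i\phi_i$ for $f$.

> **Algorithm 1** (evaluation of $k$ items)
>
> **Parameters:** $\theta\in[3/4,1)$ and, for the refined version, an integer $b\ge1$.
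>
> 1. Define $L_i\in\{0,1,\dots\}$ by $\theta^{L_i+1}<U_i\le\theta^{L_i}$, and let $Z_i=q_i(\theta^{L_i+1})$.
> 2. In the basic version, let $Y_i=q_i(\theta^{L_i})$. In the refined version, let $Y_i=(Z_i/b)\lfloor bX_i/Z_i\rfloor$, with $Y_i=0$ if $Z_i=0$.
> 3. Let $G$ be the event $\sum_iL_i\le10k/(1-\theta)$. Call $f$ at every value that $Y$ takes on $G$.
> 4. Return
> $$v=\frac{\sum_i\mathbb E[\phi_i(Y_i)]-\mathbb E[D(Y)\mathbf 1_G]}{1+2^{-k}}.$$

Nothing is sampled. The last expectation is a finite sum, whose weights are products of one-dimensional probabilities.

**Theorem 3.1.** *Algorithm 1 has the following guarantees for all item distributions. In (ii) and (iii), assume that $4\cdot2^{-k}\le\epsilon\le1$.*

*(i) For $f\in\mathcal C_0$, the basic version with $\theta=3/4$ has factor $2$ and makes at most $120^k$ calls.*

*(ii) For $f\in\mathcal C_0$, the basic version with $\theta=1-\epsilon/(8k)$ has factor $1+\epsilon$ and makes at most $(240k/\epsilon)^k$ calls.*

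*(iii) For $f\in\mathcal C_d$ with $d>0$, the refined version with $\theta=3/4$ and $b=\lceil(8/\epsilon)^{1/d}\rceil$ has factor $1+\epsilon$ and makes at most $(150(8/\epsilon)^{1/d})^k$ calls.*

The proof is in Appendix A.4. In (i), rounding loses slightly less than a factor of 2, by Lemma 2.1. The exponentially small margin pays for the outcomes that are not enumerated. We have not optimized the constants.

### 3.2 Large factors

For larger factors we split each distribution at its upper $1/m$-quantile. One call per set accounts for the lower parts. For the upper parts, it suffices to examine small subsets. For $B\subseteq\Omega$, define

$$h(B)=\mathbb E[f(X_B)\mid U_i\le1/m\text{ for all }i\in B].$$

Computing $h(B)$ is an evaluation problem for $|B|$ independent items.

> **Algorithm 2** (selection of $k$ out of $n$ items)
>
> **Parameters:** positive integers $m,\ell$ with $m\ell\le k$.
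>
> 1. Cover $\Omega$ by $\lceil n/k\rceil$ sets of size $k$. Give each such set $A$ the score $f(q(1/m)_A)/m$.
> 2. For every $B$ of size $\ell$, use Theorem 3.1(i) to compute $\hat h(B)$ with $\hat h(B)\le h(B)\le2\hat h(B)$.
> 3. Give every set $S$ of size $k$ the score $H(S)/2$, where $H(S)$ is the average of $\hat h$ over its subsets of size $\ell$.
> 4. Return the largest score $v$ from Steps 1 and 3, and a set $S$ that received it.

**Theorem 3.2.** *For $f\in\mathcal C_0$, the output of Algorithm 2 satisfies*

$$v\le u(S)\le\max_{|O|\le k}u(O)\le\Big(m\Big\lceil\frac nk\Big\rceil+4+\frac{4k}{m\ell}\Big)v.$$

*The algorithm makes at most $\lceil n/k\rceil+\binom n\ell120^\ell$ calls, and at most $\lceil n/k\rceil$ calls if $\ell=1$.*

When $n=k$, this is an evaluation algorithm. When $n>k$, we bound only its calls, since Step 3 is an exhaustive search in general. For $\ell=1$, that step reduces to sorting.

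**Corollary 3.1.** *Algorithm 2 attains the following ratios, which are also evaluation factors when $n=k$.*

*(i) Any $\alpha$ with $\max\{32,2\lceil n/k\rceil\}\le\alpha\le\sqrt n$, using $\exp(O(n\log\alpha/\alpha^2))$ calls.*

*(ii) If $k\ge\sqrt n$, ratio $12\sqrt n$, using at most $\lceil n/k\rceil$ calls.*

Apart from Theorem 3.1(iii), the proofs for this section use only monotonicity and (2). They therefore also apply to monotone submodular functions with $f(0)=0$.

## 4 Lower bounds

### 4.1 Monotone norms

We first treat selection, and derive the bound for evaluation from it.

**Theorem 4.1.** *For each $\gamma\in(0,1)$ there is $c_\gamma>0$ with the following property. Suppose that $\alpha>1$ and*

$$2\le n/k\le\alpha^{1-\gamma},\qquad\alpha\le c_\gamma\sqrt n.$$

*There are i.i.d. Bernoulli item values for which every deterministic selection algorithm with ratio $\alpha$ on all monotone norms makes at least $\exp(c_\gamma n\log\alpha/\alpha^2)$ calls in the worst case.*

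The proof is in Appendix A.7. We answer calls according to a fixed norm, and change it in two ways after the algorithm stops. First, we remove the supporting linear forms that are not needed to explain the answers. This makes the selected set poor. Second, we add linear forms supported outside the selected set that no call would have detected. This makes another set good.

**Corollary 4.1.** *There is an absolute constant $c>0$ such that, for $2\le\alpha\le c\sqrt k$, deterministic evaluation within factor $\alpha$ requires $\exp(ck\log\alpha/\alpha^2)$ calls. This holds for monotone norms of i.i.d. Bernoulli values.*

**The role of determinism.** The Bernoulli parameter in these instances is $p=\Omega_\gamma(1/\alpha)$. Lemma 2.3 with $m=\lfloor1/p\rfloor+1$ gives $f(X_S)\le m\,u(S)$, so the variance of $f(X_S)$ is at most $m\,u(S)^2$. Thus $O_\gamma(\alpha/\epsilon^2)$ samples estimate $u(S)$ within relative error $\epsilon$ with probability $0.9$. Comparing the sets of a cover then gives selection ratio $O(n/k)$ with high probability and polynomially many calls.

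### 4.2 Factors below two

Below factor 2, a subadditive function has room to contain a smoothed indicator of an arbitrary increasing event. The smaller the degree, the less smoothing is needed.

**Theorem 4.2.** *Fix $\alpha\in(1,2)$ and let $\kappa=(2-\alpha)/10$. Suppose that $k$ is sufficiently large in terms of $\alpha$ and that $1/\log k\le d\le\kappa/5$. For item values uniform on $[0,1]$, deterministic evaluation within factor $\alpha$ on $\mathcal C_d$ requires at least $\exp(\kappa k/(4d))$ calls.*

The proof is in Appendix A.9.

## 5 Optimal cost of evaluation and best set selection

The preceding bounds match up to constant factors in the exponent.

**Theorem 5.1.** *There is an absolute constant $c>0$ such that, uniformly over $d\in[0,1]$ and $2\le\alpha\le c\sqrt k$,*

$$\log N_d(k,\alpha)=\Theta\Big(\frac{k\log\alpha}{\alpha^2}\Big).$$

*Moreover, $N_d(k,12\sqrt k)\le1$ for every $k$.*

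**Theorem 5.2.** *Fix $\alpha\in(1,2)$. For all sufficiently large $k$, uniformly over $d\in[0,1]$ and with $1/0=\infty$,*

$$\log N_d(k,\alpha)=\Theta_\alpha\big(k\min\{1/d,\log k\}\big).$$

**Theorem 5.3.** *Under the conditions on $n,k,\alpha$ in Theorem 4.1, uniformly over $d\in[0,1]$,*

$$\log M_d(n,k,\alpha)=\Theta_\gamma\Big(\frac{n\log\alpha}{\alpha^2}\Big).$$

**Corollary 5.1.** *Fix $a\ge1$ and $\gamma\in(0,1/2)$. On each class $\mathcal C_d$, the optimal deterministic evaluation factor with $k^a$ calls is $\Theta_a(\sqrt k)$. For $n^{1/2+\gamma}\le k\le n/2$, the optimal deterministic selection ratio with $n^a$ calls is $\Theta_{a,\gamma}(\sqrt n)$.*

## 6 Conclusion

For monotone subadditive valuations, the cost of a guaranteed constant-factor value query can be reduced from $k^{O(k)}$ to $2^{O(k)}$ calls. No deterministic method reduces it to $2^{o(k)}$. Larger factors follow the trade-off of Theorem 5.1, and homogeneity changes the order of the exponent only below factor 2.

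The hard functions are not required to be symmetric or submodular, so the lower bounds do not apply to specific valuations such as the maximum. We have not determined the constants in the exponents, or the cost of selection when $\alpha$ is close to $n/k$.

## A Proofs

### A.1 Proof of Lemma 2.1

The first bound follows from the event that $R$ contains all indices.

For the second, construct $R$ and $R'$ together. Independently put each index in both sets with probability $2\theta-1$, only in $R$ with probability $1-\theta$, and only in $R'$ with probability $1-\theta$. Both sets have the required distribution, and $z=z_R\vee z_{R'}$. Thus $f(z_R)+f(z_{R'})\ge f(z)$ always. With probability $(2\theta-1)^k$ both sets contain all indices, and the sum equals $2f(z)$. Taking expectations gives the bound. ∎

### A.2 Proof of Lemma 2.2

The claim is immediate if $k=1$, $\mu=0$ or $\mathbb P(E)=0$. Otherwise, let $W$ be the second largest of the numbers $\phi_i(Y_i)$. By (2), $D(Y)\le kW$ and $\mathbb E[\phi_i(Y_i)]\le\mu$. Independence and Markov's inequality give

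$$\mathbb P(W>t)\le\sum_{i<j}\mathbb P(\phi_i(Y_i)>t)\,\mathbb P(\phi_j(Y_j)>t)\le\frac{k^2\mu^2}{t^2}.$$

Therefore

$$\mathbb E[W\mathbf 1_E]\le\int_0^\infty\min\Big\{\mathbb P(E),\frac{k^2\mu^2}{t^2}\Big\}\,dt=2k\mu\sqrt{\mathbb P(E)}.$$

Multiplying by $k$ proves the lemma. ∎

### A.3 Proof of Lemma 2.3

For $j=0,\dots,m-1$, let $U_i^{(j)}\in(0,1]$ equal $U_i+j/m$ modulo 1, and let $X_i^{(j)}=q_i(U_i^{(j)})$. Each vector $X^{(j)}$ has the distribution of $X$. For every $i$, some $j$ has $U_i^{(j)}\le1/m$. Hence $q(1/m)_S\le\bigvee_jX_S^{(j)}$. Apply (2) and take expectations. ∎

### A.4 Proof of Theorem 3.1

In both versions, $Y\le X\le Z$ and the $Y_i$ are independent. Put $\mu=\mathbb E[f(Y)]\le u$ and $\sigma=10k/(1-\theta)$.

**Number of calls.** The number of level vectors allowed by $G$ is

$$\binom{k+\lfloor\sigma\rfloor}{k}\le\Big(e\Big(1+\frac\sigma k\Big)\Big)^k\le\Big(\frac{30}{1-\theta}\Big)^k.$$

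Each determines one value of $Y$ in the basic version, and at most $(b+1)^k$ values in the refined version. In (iii), $b+1\le\frac54(8/\epsilon)^{1/d}$. This gives all three counts.

**Outcomes that are not enumerated.** We have $\mathbb P(L_i=j)=(1-\theta)\theta^j$, so $\mathbb E[\theta^{-L_i/2}]=1+\sqrt\theta\le2$. By Markov's inequality,

$$\mathbb P(G^c)\le2^k\theta^{\sigma/2}\le2^ke^{-5k}\le2^{-6k}.$$

The numerator in Step 4 equals $\mu+\mathbb E[D(Y)\mathbf 1_{G^c}]$. By Lemma 2.2 and $2k^2\le4^k$, it lies between $\mu$ and $(1+2^{-k})\mu$. Hence

$$v\le\mu\le(1+2^{-k})v.\tag{3}$$

In particular, $v\le u$ in all three cases.

**Basic rounding.** The variable $Y_i$ equals $q_i(1)=0$ when $L_i=0$, which has probability $1-\theta$. Conditionally on $L_i\ge1$, the level $L_i$ is distributed as an unconditioned copy of $L_i+1$. Thus $Y$ has the distribution of $Z_R$, where $R$ is independent of $Z$ and contains each index independently with probability $\theta$.

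For $\theta=3/4$, Lemma 2.1 gives

$$u\le\mathbb E[f(Z)]\le\frac{2\mu}{1+2^{-k}}.\tag{4}$$

Together with (3), this proves (i).

For $\theta=1-\epsilon/(8k)$, the same lemma gives $u\le\theta^{-k}\mu$. Since $\theta^k\ge1-\epsilon/8$,

$$u\le\frac{1+\epsilon/4}{1-\epsilon/8}\,v\le(1+\epsilon)v.$$

This proves (ii).

**Refined rounding.** The vector $Z$ is the same as in (i), so (4) shows that $\mathbb E[f(Z)]\le2u$. Now $X\le Y+Z/b$. Subadditivity and weak homogeneity give

$$u\le\mu+b^{-d}\,\mathbb E[f(Z)]\le\mu+\epsilon u/4.$$

By (3), $u\le\frac{1+\epsilon/4}{1-\epsilon/4}v\le(1+\epsilon)v$. This proves (iii). ∎

### A.5 Proof of Theorem 3.2

The set function $h$ is the expected valuation for the independent item values $q_i(U_i/m)$. It is therefore monotone and subadditive. It is finite because $h(B)\le m^{|B|}u(B)$.

Fix a set $A$ of size $k$ and let $R=\{i\in A:U_i\le1/m\}$. We have $X_R\le X_A\le q(1/m)_A\vee X_R$. Hence

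$$\mathbb E[h(R)]\le u(A)\le f(q(1/m)_A)+\mathbb E[h(R)].\tag{5}$$

Let $h_j$ be the average of $h$ over the subsets of $A$ of size $j$. It is non-decreasing in $j$. Splitting a randomly ordered subset into groups of size at most $\ell$ shows that $h_j\le\lceil j/\ell\rceil h_\ell$.

Given its size, $R$ is uniformly distributed. Its size is binomial with mean $k/m\ge\ell$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980). Consequently,

$$\frac{h_\ell}{2}\le\mathbb E[h(R)]\le\Big(1+\frac{k}{m\ell}\Big)h_\ell.\tag{6}$$

We also have $H(A)\le h_\ell\le2H(A)$. By (5), (6) and Lemma 2.3, every score given to a set is at most its value. Thus $v\le u(S)$.

Now let $O$ be any set of size $k$. Applying (2) to the cover in Step 1 gives $f(q(1/m)_O)\le\lceil n/k\rceil mv$. Also $2H(O)\le4v$. Substituting in (5) and (6) gives the claimed bound on $u(O)$. Smaller sets follow by monotonicity.

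The call count follows from Theorem 3.1(i). If $\ell=1$, Step 2 uses only points on the axes. ∎

### A.6 Proof of Corollary 3.1

For (i), take

$$m=\Big\lfloor\frac{\alpha}{2\lceil n/k\rceil}\Big\rfloor,\qquad\ell=\Big\lceil\frac{16k}{m\alpha}\Big\rceil.$$

Then $m\ge1$ and $\alpha k/(8n)\le m\le\alpha k/(2n)$. In particular $k/m\ge1$. Since $\alpha\ge32$, we have $\ell\le\lceil k/(2m)\rceil\le k/m$, so the parameters are admissible. The ratio is at most $\alpha/2+4+\alpha/4\le\alpha$.

Write $t=n/\alpha^2\ge1$. Then $32t\le\ell\le129t$, so

$$\binom n\ell120^\ell\le\Big(\frac{120en}{\ell}\Big)^\ell\le(11\alpha^2)^{129t}.$$

Also $\log n=\log t+2\log\alpha\le2t\log\alpha$, which bounds the term $\lceil n/k\rceil$.

For (ii), take $\ell=1$ and $m=\lceil k/\sqrt n\rceil\le2k/\sqrt n$. The ratio is at most $4\sqrt n+4+4\sqrt n\le12\sqrt n$. ∎

### A.7 Proof of Theorem 4.1

We use the following bound for sparse Bernoulli vectors.

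**Lemma A.1.** *Let $a,\lambda\ge1$. Let $\xi$ have independent $\{0,1\}$-valued coordinates whose means $p_i$ satisfy $p_ie^\lambda\lambda^a\le1$. If $w\ge0$ and $\sum_iw_i^a\le\ell$, then*

$$\mathbb E[e^{\lambda\langle w,\xi\rangle}]\le\exp\big(\lambda\ell+2\lambda\,\mathbb E\langle w,\xi\rangle\big).$$

*Proof.* The quantity $\log\mathbb E[e^{\lambda w_i\xi_i}]$ is at most both $\lambda w_i$ and $p_i(e^{\lambda w_i}-1)$. There are three cases.

- If $w_i>1$, it is at most $\lambda w_i^a$.
- If $1/\lambda<w_i\le1$, it is at most $p_ie^\lambda\le\lambda^{-a}\le\lambda w_i^a$.
- If $w_i\le1/\lambda$, it is at most $2\lambda p_iw_i$.

Summing over $i$ proves the lemma. ∎

**Parameters.** Let $r=1+1/\gamma$ and $r^*=1+\gamma$. These are conjugate exponents with $r^*<r$. For a constant $K=K(\gamma)\ge500$, set

$$m=K\alpha,\qquad\ell=\frac n{m^2},\qquad p=\frac n{km},\qquad\lambda=\frac\gamma2\log m.$$

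Here $m$ and $\ell$ need not be integers. We have $pk=m\ell$ and $p\le m^{-\gamma}=e^{-2\lambda}$.

Choose $K$ so large that $\lambda\ge1$ and $\lambda^r\le e^\lambda$ for all $m\ge K$. Lemma A.1 then applies with $a=r$ or $a=r^*$ whenever the means are at most $m^{-\gamma}$.

Since $\ell\ge(Kc_\gamma)^{-2}$ and $\log(16n)\le(\log(16\ell)+2)\log m$, a small enough $c_\gamma$ ensures that

$$\ell\ge1,\qquad e^{\lambda\ell/2}\ge16n.$$

Let the item values be independent Bernoulli variables with mean $p$. Run the algorithm on the monotone norm

$$g(x)=\max\big\{\ell^{1/r^*}\|x\|_r,\ \|x\|_1/m\big\}.$$

Suppose that it makes at most $e^{\lambda\ell/2}$ calls and returns $S$. Let $\mathcal X$ consist of its non-zero evaluation points and the vectors $e_1,\dots,e_n$. Then $|\mathcal X|\le e^{\lambda\ell}/8$.

**A consistent norm.** For $x\in\mathcal X$, define $w^x_i=\ell^{1/r^*}(x_i/\|x\|_r)^{r-1}$. Then

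$$\sum_i(w_i^x)^{r^*}=\ell,\qquad\langle w^x,x\rangle=\ell^{1/r^*}\|x\|_r.$$

Hölder's inequality gives $\langle w^x,z\rangle\le g(z)$ for all $z\ge0$.

Call $y\in\{0,1\}^n$ *hidden* if it vanishes on $S$ and $\langle y,x\rangle\le3g(x)$ for every $x\in\mathcal X$. The zero vector is hidden. Define

$$f(z)=\max\Big\{\frac{\|z\|_1}{m},\ \max_{x\in\mathcal X}\langle w^x,z\rangle,\ \frac13\max_{y\text{ hidden}}\langle y,z\rangle\Big\}.$$

This is a monotone norm. At a point of $\mathcal X$, all three terms are at most $g$, and one of the first two equals $g$. Thus $f=g$ on $\mathcal X$ and, by homogeneity, on the axes. The algorithm therefore also returns $S$ on input $f$. From now on, $u$ refers to $f$.

**The selected set is poor.** For each $x\in\mathcal X$, Hölder's inequality gives

$$\mathbb E\langle w^x,X_S\rangle\le p\,\ell^{1/r^*}k^{1/r}=\ell\,(p^{r-1}m)^{1/r}\le\ell,$$

where we used $pk=m\ell$ and $p^{r-1}=p^{1/\gamma}\le1/m$. By Jensen's inequality and Lemma A.1 with $a=r^*$,

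$$\mathbb E\Big[\max_{x\in\mathcal X}\langle w^x,X_S\rangle\Big]\le\frac1\lambda\log\big(|\mathcal X|e^{3\lambda\ell}\big)\le4\ell.$$

Moreover, $\mathbb E\|X_S\|_1/m\le\ell$, and hidden vectors contribute nothing on $S$. Hence $u(S)\le5\ell$.

**Another set is good.** Form $O$ by including each item outside $S$ independently with probability $k/(2n)$, independently of $X$. The vector $\xi=X_O$ has independent Bernoulli coordinates, with mean $1/(2m)$ outside $S$ and zero on $S$.

For $x\in\mathcal X$, apply Lemma A.1 with $a=r$ and $w=\ell^{1/r}x/\|x\|_r$. By Markov's inequality, with probability at least $1-e^{-\lambda\ell}$ we have $\langle w,\xi\rangle\le\|w\|_1/m+2\ell$. After rescaling, this reads

$$\langle x,\xi\rangle\le\|x\|_1/m+2\ell^{1/r^*}\|x\|_r\le3g(x).$$

A union bound shows that $\xi$ is hidden with probability at least $7/8$.

There are at least $n/2$ items outside $S$, so $\mathbb E\|\xi\|_1\ge m\ell/4$. The Chernoff bound gives

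$$\mathbb P(\|\xi\|_1<m\ell/8)\le e^{-m\ell/32}\le1/8.$$

Also $\mathbb P(|O|>k)\le1/2$ by Markov's inequality.

Thus, with probability at least $1/4$, the set $O$ is feasible and $\xi$ is a hidden vector with at least $m\ell/8$ ones. On this event, $f(\xi)\ge\langle\xi,\xi\rangle/3\ge m\ell/24$. By averaging, some feasible $O$ has $u(O)\ge m\ell/96$.

**Conclusion.** We obtain $u(O)/u(S)\ge m/480>\alpha$, a contradiction. The algorithm must therefore make more than

$$e^{\lambda\ell/2}\ge\exp\Big(\frac{\gamma}{4K^2}\cdot\frac{n\log\alpha}{\alpha^2}\Big)$$

calls. Reducing $c_\gamma$ if necessary completes the proof. ∎

The atoms of the Bernoulli distribution are not essential. Adding independent uniform noise on $[0,1/(5n)]$ to the items increases each set value by at most $\ell/5$, because $\phi_i(1)\le\ell$. The ratio is then at least $m/499.2$, which still exceeds $\alpha$.

### A.8 Proof of Corollary 4.1

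Suppose that $N$ calls suffice for evaluation within factor $\alpha$. Given $n=2k$ items, split them into two halves, evaluate both, and return the half with the larger estimate $v$. By subadditivity, every set has value at most $2\alpha v$, while the returned half has value at least $v$. This is a selection algorithm with ratio $2\alpha$ and $2N$ calls.

Since $\alpha\ge2$, we have $n/k\le(2\alpha)^{1/2}$. For $\alpha\le c\sqrt k$ with $c$ small, Theorem 4.1 applies with $\gamma=1/2$ and gives $\log(2N)=\Omega(k\log\alpha/\alpha^2)$. Taking $c$ smaller absorbs the term $\log2$. ∎

### A.9 Proof of Theorem 4.2

Let $A\subseteq\mathbb R_+^k$ be a non-empty closed down-set, meaning that $0\le y\le x\in A$ implies $y\in A$. Define

$$\rho_A(x)=\min\{t\ge0:(x-t\mathbf 1)_+\in A\},\qquad f_A(x)=\|x\|_\infty^d+(1-d)\rho_A(x)^d.$$

**Lemma A.2.** *For $0<d<1$, the function $f_A$ belongs to $\mathcal C_d$.*

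*Proof.* Since $A$ is a down-set, $\rho_A$ is monotone and $\rho_A(0)=0$. For the same reason,

$$\rho_A(tx)\le t\rho_A(x)\quad(0<t\le1),\qquad\rho_A(x+y)\le\rho_A(x)+\|y\|_\infty.$$

It remains to check subadditivity. Assume that $\|y\|_\infty\le\|x\|_\infty$. The inequality $(1+t)^d\le1+dt^d$ on $[0,1]$ gives

$$\|x+y\|_\infty^d\le\|x\|_\infty^d+d\|y\|_\infty^d.$$

Also $\rho_A(x+y)^d\le\rho_A(x)^d+\|y\|_\infty^d$. Combining these,

$$f_A(x+y)\le f_A(x)+\|y\|_\infty^d\le f_A(x)+f_A(y).\qquad∎$$

**The reference function.** Put $\delta=(1-\kappa)^{1/d}$. The assumptions on $d$ and $\kappa<1/10$ give

$$k^{-1/3}\le\delta\le e^{-\kappa/d}\le e^{-5}.$$

Let $A=\{y\ge0:\sum_iy_i\le(1/2+\delta)k\}$. Let $E$ be the event $|\sum_iX_i-k/2|\le\delta k$. By Hoeffding's inequality, $\mathbb P(E^c)\le2e^{-2k^{1/3}}\le\kappa$ for large $k$.

Suppose that the algorithm makes $N\le\exp(\kappa k/(4d))$ calls on $f_A$.

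**A consistent function.** Let $A'$ be the down-set generated by the following points of $A$:

- $(x-\rho_A(x)\mathbf 1)_+$, for each evaluation point $x$;
- $(1/2+\delta)k\,e_i$, for $i=1,\dots,k$.

Since $A'\subseteq A$, we have $\rho_{A'}\ge\rho_A$. Equality holds at all evaluation points and on the axes. The algorithm therefore gives the same output on $f_A$ and $f_{A'}$, which forces

$$\mathbb E[f_{A'}(X)]\le\alpha\,\mathbb E[f_A(X)].\tag{7}$$

**The volume estimate.** If $\rho_{A'}(X)\le\delta$, then $X\le y+\delta\mathbf 1$ for some generator $y$. If $E$ also holds, the vector $y+\delta\mathbf 1-X$ is non-negative and has coordinate sum at most $3\delta k$. For a fixed $y$, this confines $X$ to a simplex of volume

$$\frac{(3\delta k)^k}{k!}\le(3e\delta)^k\le\delta^{k/2}\le e^{-\kappa k/(2d)}.$$

There are at most $N+k$ generators, and $\kappa k/(4d)\ge k$. Hence, for large $k$,

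$$\mathbb P(\rho_{A'}(X)\le\delta)\le\kappa+(N+k)e^{-\kappa k/(2d)}\le\kappa+2e^{-k}\le2\kappa.$$

**Conclusion.** Write $\beta=\mathbb E\|X\|_\infty^d\le1$. We have $\rho_A(X)=0$ on $E$ and $\rho_A(X)\le1$ always, so $\mathbb E[f_A(X)]\le\beta+\kappa$. On the other hand,

$$\mathbb E[f_{A'}(X)]\ge\beta+(1-d)(1-\kappa)(1-2\kappa)\ge\beta+1-4\kappa.$$

The ratio of the two expectations is at least

$$\frac{\beta+1-4\kappa}{\beta+\kappa}\ge\frac{2-4\kappa}{1+\kappa}\ge2-6\kappa>\alpha.$$

This contradicts (7). ∎

### A.10 Proofs for Section 5

**Theorem 5.1.** The lower bound is Corollary 4.1. For the upper bound, use Theorem 3.1(i) if $\alpha<32$, and Corollary 3.1(i) with $n=k$ otherwise. The last claim is Corollary 3.1(ii). ∎

**Theorem 5.2.** The upper bound follows from Theorem 3.1(ii) and (iii) with $\epsilon=\alpha-1$.

For the lower bound, put $d'=\max\{d,1/\log k\}$. Then $\mathcal C_{d'}\subseteq\mathcal C_d$ and $1/d'=\min\{1/d,\log k\}$. If $d'\le\kappa/5$, apply Theorem 4.2 with degree $d'$. Otherwise $1/d'<5/\kappa$, and Corollary 4.1 gives

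$$\log N_d(k,\alpha)\ge\log N_d(k,2)=\Omega(k)=\Omega_\alpha(k/d').\qquad∎$$

**Theorem 5.3.** The lower bound is Theorem 4.1. If $\alpha\ge\max\{32,2\lceil n/k\rceil\}$, the upper bound is Corollary 3.1(i).

Otherwise, the inequality $2\lceil n/k\rceil\le4\alpha^{1-\gamma}$ shows that $2<\alpha\le\max\{32,4^{1/\gamma}\}$. In this case, evaluate every set of size $k$ within factor 2 and return one with the largest estimate. This gives ratio 2 with at most $240^n$ calls. ∎

**Corollary 5.1.** The upper bounds follow from Corollary 3.1(ii).

For evaluation, apply Corollary 4.1 with $\alpha=c'\sqrt k$. If $c'$ is small enough in terms of $a$, the resulting exponent exceeds $a\log k$ for large $k$.

For selection, apply Theorem 4.1 with $\alpha=c'\sqrt n$ in the same way. Its condition holds for large $n$, since $n/k\le n^{1/2-\gamma}\le(c'\sqrt n)^{1-\gamma}$. ∎
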